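\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\up}[1]{{\uparrow}#1}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\dllite}{\textit{DL-Lite}}
\newcommand{\dlliteaid}{\textit{DL-Lite}_{A,id}}

\title{A short proof for the instance-level evolution of $\dlliteaid$ knowledge bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lenzerini and Savo defined WIDTIO (When In Doubt, Throw It Out) operators for inserting and deleting atomic assertions in a satisfiable knowledge base whose TBox does not change. Their main theorem states that their insertion algorithm for $\dlliteaid$ is correct, takes polynomial time when the identification assertions are fixed, and is in NP with respect to those assertions. We give a short, self-contained proof under the standard definition of the logic (unique names, local identification assertions over unspecialized properties, infinite disjoint value-domains). The proof uses no query rewriting. It rests on the fact that positive inclusions are rules with one premise, so that every derived fact stems from a single assertion. The same fact yields their deletion theorem, with two boundary cases corrected.
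\end{abstract}

\section{Introduction}

A Description Logic knowledge base (KB) keeps general knowledge in a TBox and data in an ABox. When the data change, new assertions may conflict with old ones through the TBox, and there may be exponentially many minimal ways to resolve the conflicts. The WIDTIO principle~\cite{Wins90} keeps what all of them have in common. Building on~\cite{FaUV83}, Lenzerini and Savo~\cite{LS11} used this principle to define ABox insertion and deletion. Their main result~\cite[Theorem~8]{LS11} is that, in $\dlliteaid$, insertion can be computed without listing the alternatives: one test for each old assertion decides whether it survives.

Their argument finds conflicts by turning TBox assertions into queries and expanding these queries with respect to the TBox. It thus depends on the theory of query rewriting for the logic, which in turn depends on the chase. In this paper we work directly with four rules, each having one premise. The proof has three elements.
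\begin{enumerate}
\item Every derived fact comes from one assertion. Hence closures can be computed assertion by assertion, and conflicts are small.
\item Consequently, the minimal ways of inserting are the maximal consistent sets that contain the new assertions and lie within one fixed finite set. Each direction of the correctness of the test then takes two sentences.
\item Consistency amounts to the absence of certain walks, which can be looked for one path at a time. This gives the complexity bounds.
\end{enumerate}
For the main theorem, the only result used without proof is that emptiness of pushdown automata is decidable in polynomial time~\cite{HU79}.

Section~2 presents the logic and proves what we need about it. Section~3 recalls the operators and discusses earlier work. Deletion is treated in Section~4, and the main theorem, on insertion, is proved in Section~5.

\section{Preliminaries}

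\noindent\textbf{The description logic $\dlliteaid$.}\;
An \emph{atom} has the form $A(a)$, $P(a,b)$ or $U(a,v)$, where $A$ is a concept name, $P$ a role name, $U$ an attribute, $a,b$ are object constants and $v$ is a value constant. An ABox is a finite set of atoms. We let $Q$ range over role names, attributes and their inverses, and write $\exists U$ and $\exists U^-$ for the domain and range of $U$. A basic concept $B$ is $A$, $\exists P$, $\exists P^-$ or $\exists U$. A TBox $\T$ is a finite set of assertions of the following kinds.
\begin{itemize}
\item \emph{Positive inclusions}, forming $\T^+$. These are $B\ISA B'$, $Q\ISA Q'$ (between roles or between attributes), and $\exists U^-\ISA T$, where $T$ is one of the value-domains $T_1,\dots,T_n$ or their union.
\item \emph{Negative inclusions} $B\ISA\neg B'$ and $Q\ISA\neg Q'$.
\item \emph{Identification assertions} (IDs) $(id\ B\ \pi_1,\dots,\pi_m)$, forming $\T_{id}$. Each path $\pi_i$ is a composition of \emph{steps}: roles, inverse roles, attributes and tests $B'?$. The ID forbids two distinct instances of $B$ to have a common $\pi_i$-filler for every $i$.
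\item \emph{Functionality assertions} $(\mathsf{funct}\ U)$. In proofs we treat these as IDs with the single path $U^-$ and no condition $B$.
\end{itemize}
The following conventions belong to the standard definition of the logic~\cite{KR08,RW09}, although \cite{LS11} does not repeat all of them.
\begin{description}
\item[(D1)] Distinct constants denote distinct elements.
\item[(D2)] Every ID is \emph{local}: one of its paths is a single step other than a test. A role or attribute used as a step of an ID, or declared functional, is \emph{not specialized}: neither it nor its inverse is the right side of an inclusion $Q\ISA Q'$.
\item[(D3)] The value-domains $T_1,\dots,T_n$ are infinite and pairwise disjoint.
\end{description}

An ABox $X$ is \emph{consistent} if $\tup{\T,X}$ is satisfiable. In that case $\cl(X)$ is the set of atoms entailed by $\tup{\T,X}$, and $X$ is \emph{closed} if $\cl(X)=X$. As in~\cite{LS11}, a \emph{violation set} is an ABox $V$ that, for some $t\in\T\setminus\T^+$, is inclusion-minimal with $\tup{\T^+\cup\{t\},V}$ unsatisfiable. We call an ABox \emph{admissible} if each of its atoms is consistent on its own. All ABoxes met by the algorithms will be admissible.

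\medskip\noindent\textbf{Reasoning with one premise.}\;
A \emph{word} is a constant followed by zero or more letters $Q$, and $wQ$ is a \emph{child} of $w$. We consider \emph{facts} about words, identifying $Q(w,w')$ with $Q^-(w',w)$. Let $X^*$ be the set of facts derivable from an ABox $X$ by the rules
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\text{(r1)} & Q(w,w')\Rightarrow \exists Q(w),\\
\text{(r2)} & E(w)\Rightarrow E'(w) & \text{for a concept or value-domain inclusion } E\ISA E' \text{ in }\T^+,\\
\text{(r3)} & Q(w,w')\Rightarrow Q'(w,w') & \text{for } Q\ISA Q' \text{ in }\T^+,\\
\text{(r4)} & \exists Q(w)\Rightarrow Q(w,wQ).
\end{array}
\]
Every rule has one premise, and therefore
\begin{equation}\label{eq:union}
X^*=\bigcup_{\beta\in X}\{\beta\}^* .
\end{equation}
A binary fact links either constants, or a word and its child. The \emph{label} of a word $wQ$ of $X^*$ consists of its unary facts and the facts linking it to $w$. These are all derived through $Q(w,wQ)$, so the label depends only on $Q$.

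A \emph{match} of $t\in\T\setminus\T^+$ is a set of facts of the shape that $t$ forbids. For a negative inclusion it is $\{B(w),B'(w)\}$ or $\{Q(w,w'),Q'(w,w')\}$. For an ID it consists of $B(x)$ and $B(y)$, with $x\ne y$, and, for each $i$, the facts along two $\pi_i$-walks from $x$ and $y$ to a common word. A \emph{clash} is a match in which, in the case of an ID, $x$ and $y$ are constants. A clash has at most
\[ k=2+2\ell \]
facts, where $\ell$ is the largest total number of steps in one assertion of $\T_{id}$ (and $\ell=0$ if there is none).

\begin{lemma}\label{lem:clash}
Let $X$ be an admissible ABox. If $X^*$ contains a clash for $t$, then $\tup{\T^+\cup\{t\},X}$ is unsatisfiable. If $X^*$ contains no clash, then $X$ is consistent and $\cl(X)$ is the set of atoms in $X^*$.
\end{lemma}

\begin{proof}
In any model of $\tup{\T^+,X}$, interpret each word $wQ$ of $X^*$, inductively, as some $Q$-filler of $w$. All facts of $X^*$ become true. So the atoms of $X^*$ are entailed and, by (D1), a clash for $t$ makes the model violate $t$.

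Suppose that there is no clash. Starting from $X$, apply the rules one at a time in a fair order, but skip (r4) when $w$ already has a $Q$-filler. Let $J\subseteq X^*$ be the limit. We have $\exists Q(w)\in J$ exactly when $w$ has a $Q$-filler in $J$. Thus $J$, read as an interpretation, satisfies $X$ and the positive concept, role and attribute inclusions.

To satisfy the value-domain inclusions we choose values for the words $wU$. By~(\ref{eq:union}), a fact $T(v)$ about a constant lies in some $\{\beta\}^*$, and it is true because $\beta$ is consistent. The facts $T(wU)$ about one word all follow from $U(w,wU)$, so they lie in a single $\{\beta\}^*$. Their domains therefore share a value, and by (D3) infinitely many. Give the words $wU$ pairwise distinct such values, avoiding the constants of $X$ and of any one prescribed atom $\gamma\notin X^*$. Then $\gamma$ is false in $J$.

It remains to see that $J$ contains no match, and for this that every match in $J$ is a clash. By (D2), a match of an ID contains facts $Q(x,z)$ and $Q(y,z)$ that (r3) cannot produce. Say $Q(y,z)$ appeared no earlier than $Q(x,z)$. If (r4) had produced it, then either $z=yQ$ was new, or $z$ had no $Q^-$-filler yet. The presence of $Q(x,z)$ excludes both. Hence both facts are in $X$, and $x,y$ are constants.\qed
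\end{proof}

The next lemma collects the consequences used in Sections 4 and 5.

\begin{lemma}\label{lem:main}
Let $X$ be an admissible ABox.
\begin{enumerate}
\item[(a)] If $X$ is consistent, then $\cl(X)=\bigcup_{\beta\in X}\cl(\{\beta\})$.
\item[(b)] If $X$ is inconsistent, it contains a violation set with at most $k$ atoms.
\item[(c)] In time polynomial in $|\T|+|X|$ one can decide whether $X$ is a violation set, decide whether $X$ is consistent, and in the latter case compute $\cl(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Combine Lemma~\ref{lem:clash} with~(\ref{eq:union}).

(b) By Lemma~\ref{lem:clash}, $X^*$ contains a clash for some $t$. By~(\ref{eq:union}) the clash lies in $Y^*$ for some $Y\subseteq X$ with $|Y|\le k$. Then $\tup{\T^+\cup\{t\},Y}$ is unsatisfiable, and we take a minimal subset of $Y$ with this property.

(c) No rule leads from a unary fact about a word to a fact mentioning its parent. So the label of each letter, and the facts about constants, can be derived without going below the children of the words concerned. This takes polynomial time and gives the atoms of $X^*$. Graph reachability then tells which letters end some word of $X^*$, and so reveals the clashes for negative inclusions.

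For an ID, try all constants $a\neq b$ with $B(a),B(b)\in X^*$. For each $i$ \emph{separately}, we must decide whether some walk from $a$ to $b$ follows $\pi_i$ forwards and then backwards. Such walks are the accepting runs of a pushdown automaton of polynomial size. Its state is the position in the path, and its stack is the current word, with the constant at the bottom. A step pushes a letter, pops a letter, replaces one constant by another, or performs a test. The top symbol determines which steps are available, because labels depend only on the last letter. Emptiness of this automaton is decidable in polynomial time.

We can thus detect clashes for each $t$, which decides consistency. By Lemma~\ref{lem:clash} for the TBox $\T^+\cup\{t\}$, the set $X$ is a violation set for $t$ exactly when $X^*$ contains a clash for $t$ and no $(X\setminus\{\beta\})^*$ with $\beta\in X$ does.\qed
\end{proof}

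\section{The WIDTIO approach to KB evolution}

\noindent\textbf{Semantics.}\;
From now on $\K=\tup{\T,\A}$ is a satisfiable $\dlliteaid$ KB, $F$ is a consistent ABox, and $C=\cl(\A)$. The definitions of~\cite{LS11} depend on ABoxes only through their closures, so we state them for closed ABoxes.

\begin{definition}
A \emph{candidate} for the insertion (deletion) of $F$ is a closed consistent ABox $X$ with $F\subseteq X$ (with $F\not\subseteq X$). A candidate $X$ has \emph{fewer changes} than a candidate $Y$ if
\[
C\setminus X\subsetneq C\setminus Y,
\qquad\text{or}\qquad
C\setminus X=C\setminus Y\ \text{ and }\ X\setminus C\subsetneq Y\setminus C .
\]
A candidate is \emph{optimal} if no candidate has fewer changes. The result $\K\oplus^\T_\cap F$ of the insertion ($\K\ominus^\T_\cap F$ of the deletion) is any KB $\tup{\T,\A'}$ such that $\cl(\A')$ is the intersection of the optimal candidates, or is $C$ if there are none.
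\end{definition}

Note that ``fewer changes'' is transitive and that an intersection of closed ABoxes is closed.

\medskip\noindent\textbf{Comparison with related work.}\;
The insertion algorithm and the criterion that it tests are due to Lenzerini and Savo. They justify the criterion in two stages~\cite[Theorems 6 and 7]{LS11}. The first uses query expansion to find a violation set in the closure of an unsatisfiable ABox. The second moves that set back into $\cl(\A)\cup\cl(F)$ and compares two maximality conditions. We find the violation set in the inconsistent ABox itself, so neither the expansion nor the transfer is needed. Their queries for enumerating violation sets are replaced by the bound $k$. We also prove two things that their sketch takes for granted: that optimal candidates are maximal consistent sets, and that the consistency check inside the test fits within NP.

Later work extends the operators to inconsistent KBs~\cite{LS12,Savo13}, or studies evolution in logics without IDs~\cite{ZKNC}. The related intersection-of-repairs semantics~\cite{RR10} has been treated in the presence of IDs by first-order rewriting~\cite{JWS15}. We know of no earlier self-contained proof of the insertion theorem.

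Our tools are not new. Lemma~\ref{lem:clash} is a compact form of the chase and separation arguments of Calvanese et al.~\cite{JAR07,KR08,RW09}, and~(\ref{eq:union}) is a familiar property of linear rules (see~\cite{CGL12}). The duality between maximal consistent and minimal inconsistent sets is classical~\cite{Reit87}. Bienvenu, Ortiz and \v{S}imkus~\cite{BOS15} proved that path queries over $\dllite$ can be answered in polynomial time, and a stack is used to navigate the canonical model in~\cite{BKP15}. Finally, Bienvenu, Figueira and Lafourcade~\cite{BFL26} show that membership of a fact in a minimal support of a chain query is NP-complete, which is analogous to our bounds for the insertion test.

\section{Deletion in $\dlliteaid$}

For $f\in C$, let $\up f=\{\beta\in C\mid f\in\cl(\{\beta\})\}$. An atom $g$ is \emph{strictly stronger} than $f$ if $f\in\cl(\{g\})$ and $g\notin\cl(\{f\})$.

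\begin{theorem}\label{thm:del}
Let $\K=\tup{\T,\A}$ and $\tup{\T,F}$ be satisfiable $\dlliteaid$ KBs. If $F\not\subseteq C$, then $\K\ominus^\T_\cap F$ is $\K$. Otherwise it is $\tup{\T,\,C\setminus\bigcup_{f\in F_0}\up f}$, where $F_0$ is the set of those $f\in F$ such that no $g\in F$ is strictly stronger. The result is computable in time polynomial in $|\T|$, $|\A|$ and $|F|$.
\end{theorem}

\begin{proof}
If a candidate $X$ is not contained in $C$, then $X\cap C$ is a candidate with fewer changes. So the optimal candidates are the inclusion-maximal candidates inside $C$. If $F\not\subseteq C$, the only one is $C$. Let $F\subseteq C$. By Lemma~\ref{lem:main}(a), $C\setminus\up f$ is closed, and it contains every closed subset of $C$ that omits $f$. The optimal candidates are therefore the maximal sets among the $C\setminus\up f$ with $f\in F$. Since $\up g\subseteq\up f$ exactly when $f\in\cl(\{g\})$, they are those with $f\in F_0$. Lemma~\ref{lem:main}(c) gives the time bound.\qed
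\end{proof}

Reading $\mathsf{Subsumee}(f)$ as $\up f$, this is the algorithm \textit{ComputeDeletion} of~\cite{LS11}, except in two cases where the printed algorithm needs correction.

\begin{example}
Let $F=\{A(a),A'(a)\}$. If $\T=\emptyset$ and $\A=\{A(a)\}$, the printed algorithm removes $A(a)$, although $\K$ does not entail $F$ and should stay unchanged. If $\T=\{A\ISA A',A'\ISA A\}$ and $\A=F$, it discards each atom of $F$ in favour of the other, and so removes nothing.\qed
\end{example}

\section{Insertion in $\dlliteaid$}

Let $D=\cl(F)$ and $W=C\cup D$. Every subset of $W$ is admissible. The algorithm of~\cite{LS11} is the following.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textit{ComputeInsertion}$(\tup{\T,\A},F)$
\begin{enumerate}
\item For each $\alpha\in C\setminus D$, \emph{test} whether there is a violation set $V\subseteq W$ such that $\alpha\in V$ and $F\cup(V\setminus\{\alpha\})$ is consistent. Let $F'$ be the set of atoms for which the test succeeds.
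\item Return $\tup{\T,\,F\cup(C\setminus F')}$.
\end{enumerate}}}
\end{center}

Since the algorithm returns a KB, the phrase ``in NP with respect to $|\T_{id}|$'' of~\cite{LS11} has to be made precise. We cover both the case where only $\T_{id}$ varies and the case where the whole input varies.

\begin{theorem}[Lenzerini and Savo]\label{thm:ins}
Let $\K=\tup{\T,\A}$ and $\tup{\T,F}$ be satisfiable $\dlliteaid$ KBs. Then \textit{ComputeInsertion} terminates and returns $\K\oplus^\T_\cap F$. Moreover:
\begin{enumerate}
\item[(i)] if $\T_{id}$ is fixed, or merely $k$ is bounded, it can be run in time polynomial in $|\T|$, $|\A|$ and $|F|$;
\item[(ii)] if $\T\setminus\T_{id}$, $\A$ and $F$ are fixed, it can be run in time polynomial in $|\T_{id}|$;
\item[(iii)] if nothing is fixed, its test is in NP and the rest takes polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $M$ a \emph{repair} if it is maximal among the consistent sets with $F\subseteq M\subseteq W$. Repairs exist, since $F$ is consistent and $W$ is finite.

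\emph{The optimal candidates are the repairs.} By Lemma~\ref{lem:main}(a), the closure of a consistent subset of $W$ stays in $W$. Hence repairs are closed, and they are the inclusion-maximal candidates inside $W$. For the same reason, if $X\not\subseteq W$ is a candidate, then so is $X\cap W$, and it has fewer changes. Finally, every candidate $X\subseteq W$ has $X\setminus C=D\setminus C$, so among these candidates having fewer changes means being a proper superset.

\emph{The test succeeds on $\alpha$ if and only if some repair omits $\alpha$.} If $V$ passes the test, extend $F\cup(V\setminus\{\alpha\})$ to a repair. This repair omits $\alpha$, because $V$ is inconsistent. Conversely, if a repair $M$ omits $\alpha$, then $M\cup\{\alpha\}$ is inconsistent, and by Lemma~\ref{lem:main}(b) it contains a violation set $V$ with $|V|\le k$. As $M$ is consistent and contains $F\cup(V\setminus\{\alpha\})$, we have $\alpha\in V$ and $V$ passes the test.

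Every repair contains $D$, so the intersection of the repairs is $D\cup(C\setminus F')$. This set is closed, and hence it is the closure of the returned ABox.

\emph{Complexity.} By Lemma~\ref{lem:main}(c), computing $C$ and $D$ and checking a given $V$ take polynomial time. Guessing $V$ gives (iii). We have just seen that it suffices to try the sets with $|V|\le k$, and there are at most $(|W|+1)^k$ of them, which gives~(i). In case (ii) the set $W$ is fixed, since by Lemma~\ref{lem:clash} it depends only on $\T^+$, $\A$ and $F$, and we try all its subsets.\qed
\end{proof}

We end by showing that (iii) is tight; this is not needed for the theorem. A remark in~\cite{LS11} ascribes NP-hardness to the mere existence of a violation set. For admissible ABoxes that problem is polynomial, by Lemma~\ref{lem:main}. The hardness comes from the further conditions in the test.

\begin{proposition}
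When $\T$, $\A$, $F$ and $\alpha$ are all part of the input, deciding whether the test succeeds on $\alpha$ is NP-complete.
\end{proposition}

\begin{proof}
We reduce from the satisfiability of clauses $c_1,\dots,c_m$. Use constants $a,b,d$, a constant for each literal $\lambda$, and a constant $e_x$ for each variable $x$. Let
\begin{align*}
\T&=\{(id\ L\ N),\ (id\ A\ P,\,R_1\circ L?,\dots,R_m\circ L?)\},\\
\A&=\{A(a)\}\cup\{L(\lambda)\mid\lambda\text{ a literal}\},\\
F&=\{A(b),P(a,d),P(b,d)\}\cup\{N(x,e_x),N(\bar x,e_x)\mid x\text{ a variable}\}\\
&\qquad\cup\{R_j(a,\lambda),R_j(b,\lambda)\mid 1\le j\le m,\ \lambda\in c_j\}.
\end{align*}
Both $\A$ and $F$ are consistent and closed. A set of atoms $L(\lambda)$ is consistent with $F$ exactly when it contains no complementary literals. Adding $A(a)$ then causes inconsistency exactly when these literals meet every clause. So some repair omits $A(a)$ if and only if the clauses are satisfiable.\qed
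\end{proof}

In particular, when the whole input varies, no nondeterministic polynomial-time machine can output the result itself unless $\mathrm{NP}=\mathrm{coNP}$: an accepting run whose output retains $A(a)$ would certify unsatisfiability.

\section{Conclusions}

We have proved the insertion theorem of Lenzerini and Savo, and a corrected form of their deletion theorem, from the definition of $\dlliteaid$. The correctness proofs use two properties of the logic: closures are computed atom by atom, and an inconsistent admissible ABox contains a small violation set. Both come from rules with one premise, together with the locality of unspecialized IDs. The complexity bounds need in addition that the paths of an ID can be checked one at a time.

\end{document}
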